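\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Settling Time of the Average Communication Rate for
Event-Triggered Linear Systems with Symmetric Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary average communication rate (ACR) of an event-triggered
system describes its network load only after the transient has died
out. Zhang, Liu, Mamduhi, and Hirche showed that this limit exists for
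a scalar Gaussian plant with a finite time-out, without a speed of
convergence. We determine the settling time up to universal constants
for linear plants of any dimension, with symmetric log-concave noise,
any symmetric convex no-transmission set, and a finite or infinite
time-out. Suppose that the interval between transmissions is not
deterministic, and let $\mu$ and $V$ be its mean and variance. Then the
ACR at time $k$ is within $\exp(1-kV/(1311\mu^3))$ of $1/\mu$, and the
settling time, measured in total variation, is bounded above and below
by constant multiples of $\mu^3/V$. If $V\le\mu^2/300$, the decay
exponent of the pointwise error is also of exact order $V/\mu^3$. The
main tool is a dimension-free lower bound on the probability that the
estimation error first leaves the set at a given step.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} control loops are closed over networks with little
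bandwidth or energy to spare. Event-based schedulers save these
resources by sending a measurement only when the estimation error has
become large~\cite{astrom,heemels}. In the resulting networked
event-triggered stochastic control system (NET-SCS), the traffic is
random. Its usual index is the average communication rate (ACR), the
probability of a transmission at a given instant. Resources are normally
planned with the \textit{stationary ACR}, the limit of this probability.
However, the ACR can oscillate for a long time, and a planner needs to
know how long.

Deterministic thresholds truncate the error distribution at every step,
which makes the ACR hard to compute. Earlier work avoids the truncation
by a Gaussian approximation~\cite{wu,ebner} or by a randomized trigger.
For the latter, Demirel \textit{et al.}~\cite{demirel} give the
stationary rate of multi-dimensional Gaussian plants. The work closest
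to ours is that of Zhang, Liu, Mamduhi, and Hirche~\cite{zhang}, who
keep the truncation. For a scalar Gaussian plant with a finite time-out,
their Theorem~1 gives the existence and the value of the stationary ACR.
Its proof uses the Jury test and yields no speed of convergence, and the
multi-dimensional case is left open there.

The transmission instants form a renewal process. Once the intervals are
known to be aperiodic with finite mean, the limit therefore follows in
any dimension from the Erd\H{o}s--Feller--Pollard theorem~\cite{efp}.
The difficulty lies in the speed. The quantitative renewal theorems of
Baxendale~\cite{baxendale} and Bednorz~\cite{bednorz} need intervals of
length one to have positive probability, which never holds for the
scheduler of~\cite{zhang}. Berenhaut and Lund~\cite{berenhaut} derive
rates from the hazard rates of the interval, but here these are iterated
truncated integrals. For necklace Markov chains, Wilmer~\cite{wilmer}
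found the asymptotic time scale to be the cubed mean of the cycle time
divided by its variance. Such a law cannot hold for all renewal
processes, because two moments do not detect periodicity.

This paper shows that the law does hold, non-asymptotically and with
universal constants, for linear plants with symmetric log-concave noise
and a symmetric convex no-transmission set, whenever the interval is not
deterministic. Write $\mu$ and $V$ for the mean and the variance of the
interval. Under these assumptions, the contributions are the following.
\begin{enumerate}
\item A lower bound on the hazard rate of the interval that does not
depend on the dimension, the plant, the noise, or the set. To our
knowledge, this inequality is new.
\item An explicit exponential bound on the error of the stationary ACR,
with time constant $1311\mu^3/V$.
\item Lower bounds of the same order. They hold for the total-variation
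settling time of every such system, and for the time constant of the
pointwise error when $V\le\mu^2/300$.
\end{enumerate}
Sec.~\ref{sec:prelim} sets up the model. Sec.~\ref{sec:main} presents
the hazard bound and the main theorem. Sec.~\ref{sec:large} evaluates
the settling time of Gaussian plants with large thresholds.
Sec.~\ref{sec:compare} compares the theorem with existing methods and
tests its assumptions, and Sec.~\ref{sec:concl} concludes. The longer
proofs are in the Appendix.

\textit{Notation}: We write $\N=\{0,1,\dots\}$, $\N^+=\N\setminus\{0\}$,
and $x_+=\max(x,0)$. Probability, expectation, and indicator are
$P(\cdot)$, $\E(\cdot)$, and $\one(\cdot)$. A function $g\ge0$ is
\textit{even} if $g(-x)=g(x)$, and \textit{log-concave} if
$g(tx+(1-t)y)\ge g(x)^tg(y)^{1-t}$ for all $x,y$ and $0<t<1$. The
relation $a\asymp b$ means that $a/b$ lies between two positive
constants.

\section{Problem Statement and Preliminaries}\label{sec:prelim}

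\subsection{Dynamic Model and State Estimation Error}

Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Gw_k,\quad k\in\N,
\end{equation}
with state $x_k\in\R^d$, input $u_k$, and noise $w_k\in\R^m$. The real
matrices $A$, $B$, and $G$ are arbitrary.

\begin{assumption}\label{as:noise}
The vectors $w_k$ are independent and identically distributed (i.i.d.)
with an even log-concave density.
\end{assumption}

This covers centered Gaussian and Laplace noise, and uniform noise on a
symmetric convex body. The covariance of $Gw_k$ may be singular.

Let $\delta_k=1$ if the state is transmitted at time $k$, and
$\delta_k=0$ otherwise, with $\delta_0=1$. The estimate is
$\hat x_k=x_k$ if $\delta_k=1$, and $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$
otherwise. For every control law, the error $e_k=x_k-\hat x_k$ satisfies
\begin{equation}\label{eq:error}
e_0=0,\quad e_k=(1-\delta_k)(Ae_{k-1}+Gw_{k-1}).
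\end{equation}

\subsection{Event-Triggered Scheduler}

Fix a set $K\subseteq\R^d$ and a time-out $T\in\N^+\cup\{\infty\}$. With
$\iota<k$ the latest transmission instant, the scheduler is
\begin{equation}\label{eq:sched}
\delta_k=\begin{cases}
1,&\text{if } e_{k-1}\notin K \text{ or } k-\iota>T,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{assumption}\label{as:set}
$K$ is a nonempty convex Borel set with $K=-K$. In particular, $0\in K$.
\end{assumption}

The model of~\cite{zhang} is the case $d=1$,
$Gw_k\sim\mathcal N(0,\sigma^2)$, $K=(-\eta,\eta)$, and $T<\infty$.

Each transmission resets the error, so the intervals between
transmissions are i.i.d. Let $\tau$ denote one interval, and put
\[
P_n=P(\tau>n),\quad F_n=1-P_n,\quad f_n=P(\tau=n).
\]
As in~\cite{zhang}, we call $P_n$ the \textit{predictive indexes} and
$\overline P_n=P_n/P_{n-1}$ the \textit{predictive coefficients}. Define
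the error without resets by $z_0=0$ and $z_{i+1}=Az_i+Gw_i$. Let
$q_n=P(z_1,\dots,z_n\in K)$, with $q_0=1$. Then $P_0=1$ and
\begin{equation}\label{eq:Pq}
P_n=q_{n-1}\ \ (1\le n\le T),\qquad P_n=0\ \ (n>T).
\end{equation}
In particular, $\tau\ge2$.

\subsection{Transient ACR, Stationary ACR, and Settling Time}

The transient ACR is $\E(\delta_k)$, and the stationary ACR is its limit
$\E(\delta_\infty)$, if it exists. Whenever they are finite, let
\begin{equation}\label{eq:Theta}
\mu=\E(\tau)=\sum_{n\ge0}P_n,\quad V=\mathrm{Var}(\tau),\quad
\Theta=\frac{\mu^3}{V}.
\end{equation}
Let $a_k=k-\max\{j\le k:\delta_j=1\}$ be the age of the latest
measurement. It is a Markov chain on $\{n:P_n>0\}$ that moves from $n$
to $n+1$ with probability $\overline P_{n+1}$, and to $0$ otherwise. The
law $(P_n/\mu)_{n\ge0}$ is stationary, and
$P(a_k=n)=P_n\E(\delta_{k-n})$, where $\delta_j=0$ for $j<0$. Summing
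over $n$ gives the recursive model of~\cite{zhang} in any dimension.

An oscillating ACR may cross its limit long before it settles. We
therefore measure its deviation over the whole memory of the recursion,
\begin{equation}\label{eq:Delta}
\Delta_k=\frac12\sum_{n\ge0}P_n\Bigl|\E(\delta_{k-n})-\frac1\mu\Bigr|.
\end{equation}
This is the total variation distance between the law of $a_k$ and the
stationary law. Hence $\Delta_k$ is nonincreasing, and
$|\E(\delta_k)-1/\mu|\le\Delta_k$. The \textit{settling time} is
\[
k_*=\min\{k\in\N:\Delta_k\le1/4\}.
\]

\section{Communication Rate Analysis}\label{sec:main}

Assumptions~\ref{as:noise} and~\ref{as:set} hold throughout this
section. We first derive two inequalities for the predictive indexes.
Apart from $\tau\ge2$, they are all that the main theorem uses about the
system.

\subsection{Two Inequalities for the Predictive Indexes}

\begin{proposition}\label{pp:index}
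For all $n,l\in\N$,
\begin{equation}\label{eq:nbu}
P_{n+l}\le P_nP_l,
\end{equation}
and for all $n\ge2$,
\begin{equation}\label{eq:hazard}
f_{n+1}=P_n-P_{n+1}\ge\frac{P_n(1-P_n)}{n-1}.
\end{equation}
\end{proposition}
\begin{proof}
See Appx.-B.
\end{proof}

Inequality~\eqref{eq:nbu} is the ``new better than used'' property. It
is a standard consequence of the theorems of Anderson~\cite{anderson}
and Pr\'ekopa~\cite{prekopa}. Inequality~\eqref{eq:hazard} is the key
step. When $P_n>0$, it reads $1-\overline P_{n+1}\ge(1-P_n)/(n-1)$. Thus
the distribution of $\tau$ has no gaps, in a quantitative sense. Its
form resembles the Moore--Shannon inequality for reliability
functions~\cite{moore}, with time in place of the component reliability.

\begin{remark}
The factor $1/(n-1)$ is optimal for every $n$. If $A=0$ and $T=\infty$,
then $P_n=q_1^{n-1}$, and the ratio of the two sides
of~\eqref{eq:hazard} tends to one as $q_1\uparrow1$.
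\end{remark}

For the rest of this section, $\tau$ is not almost surely constant.

\begin{property}\label{py:mom}
All moments of $\tau$ are finite. For $n\in\N$, real $a\ge0$, and
$j\in\N^+$,
\begin{gather}
\textstyle\sum_{l\ge0}P_{n+l}\le\mu P_n,\label{eq:res}\\
\E\bigl((\tau-a)_+^{j+1}\bigr)\le(j+1)\,\mu\,
\E\bigl((\tau-a)_+^{j}\bigr).\label{eq:mom}
\end{gather}
In particular, $0<V\le\mu^2$ and $\Theta\ge\mu\ge2$.
\end{property}
\begin{proof}
Some $P_n$ is less than one, so~\eqref{eq:nbu} gives a geometric tail.
Summing~\eqref{eq:nbu} gives~\eqref{eq:res}. Since
$\lfloor x+y\rfloor\ge\lfloor x\rfloor+\lfloor y\rfloor$, we also have
$P(\tau>x+y)\le P(\tau>x)P(\tau>y)$ for real $x,y\ge0$. Hence
$\E((\tau-a-x)_+)\le\mu P(\tau>a+x)$. Multiply by $(j+1)jx^{j-1}$ and
integrate over $x>0$ to get~\eqref{eq:mom}. The case $a=0$, $j=1$ gives
$V\le\mu^2$.
\end{proof}

\subsection{The Overlap of Shifted Intervals}

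Consider two transmission sequences that are $D\in\N^+$ steps apart. The
chance of aligning them with one further interval is governed by the
overlap
\[
\textstyle\alpha(D)=\sum_{n\ge1}\min(f_n,f_{n+D}).
\]
The next result shows that if this overlap is small, then most of the
variance of $\tau$ comes from fluctuations of size at most $D$.

\begin{proposition}\label{pp:overlap}
Let $\tau'$ be an independent copy of $\tau$, and put $\xi=\tau-\tau'$
and $y=(|\xi|-D)_+$. Then
\begin{gather}
\E(y)\le2(2\mu+D)\,\alpha(D),\label{eq:ov1}\\
\E\bigl(\min(|\xi|,D)^2\bigr)\ge2V-2(\mu+D)\,\E(y).\label{eq:ov2}
\end{gather}
\end{proposition}
\begin{proof}
See Appx.-C.
\end{proof}

\subsection{The Convergence Speed of the ACR}

\begin{theorem}\label{th:main}
Consider the system~\eqref{eq:plant}--\eqref{eq:sched} under
Assumptions~\ref{as:noise} and~\ref{as:set}, with any dimension $d$ and
any $T\le\infty$. Suppose that $\tau$ is not almost surely constant, and
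let $\Theta=\mu^3/V$.
\begin{enumerate}
\item The stationary ACR exists and equals
$1/\mu=1/(1+\sum_{n=1}^TP_n)$. For every $k\in\N$,
\begin{equation}\label{eq:upper}
\Bigl|\E(\delta_k)-\frac1\mu\Bigr|\le\Delta_k\le
\exp\Bigl(1-\frac{k}{1311\,\Theta}\Bigr).
\end{equation}
\item The settling time satisfies
\begin{equation}\label{eq:settle}
\Theta/106\le k_*\le1928\,\Theta.
\end{equation}
\item If $V\le\mu^2/300$, then
\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}\Bigl|\E(\delta_k)-\frac1\mu\Bigr|^{1/k}
\ge\exp\Bigl(-\frac{30}{\Theta}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appx.-D for the upper bounds and Appx.-E for the lower bounds.
\end{proof}

Thus the mean of the interval fixes the stationary ACR, and its mean and
variance fix the order of the settling time. Both sides
of~\eqref{eq:settle} hold for each individual system.

\begin{remark}
The excluded case is elementary. If $\tau=\infty$ almost surely, the
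limit is zero. If $\tau$ is a finite constant, the ACR is periodic and
has no limit. This happens for $T=1$, so~\cite[Theorem~1]{zhang} should
be read with $T\ge2$. If $T\ge2$ and $0<P(Gw_0\in K)<1$, then
$0<P(\tau=2)<1$ and Theorem~\ref{th:main} applies. This includes all
other cases of~\cite[Theorem~1]{zhang}.
\end{remark}

\section{Computation of the Settling Time for Large Thresholds}
\label{sec:large}

Theorem~\ref{th:main} needs only the orders of $\mu$ and $V$. These can
often be found without evaluating a truncated integral.

\begin{corollary}\label{co:large}
Let $Gw_k$ be centered Gaussian with positive definite covariance,
written $\sigma^2$ if $d=1$. Let $K$ be the open Euclidean ball of
radius $\eta$ about the origin. The following hold as $\eta\to\infty$,
with constants that depend on the other, fixed, parameters.
\begin{enumerate}
\item If $d=1$ and $2\le T<\infty$, then $\mu\to T+1$ and
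\[
k_*\asymp\eta\exp\Bigl(\frac{\eta^2}{2s^2}\Bigr),\qquad
s^2=\sigma^2\sum_{i=0}^{T-2}A^{2i}.
\]
\item If $d=1$, $|A|=1$, and $T=\infty$, then
$k_*\asymp\mu\asymp\eta^2$.
\item If $d$ is arbitrary, the spectral radius of $A$ exceeds one, and
$T=\infty$, then $\mu\asymp\log\eta$ and $k_*\asymp(\log\eta)^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appx.-F.
\end{proof}

The first case is the setting of~\cite{zhang}. With a large threshold,
almost every transmission is caused by the time-out, and the traffic
stays nearly periodic for a time exponential in $\eta^2$. In the second
case, the settling time is a bounded number of mean intervals. In the
third, it is of order $(\log\eta)^2$ mean intervals.

\section{Comparison with Existing Methods}\label{sec:compare}

\subsection{Existing Convergence Bounds}

For finite $T$, the proof in~\cite{zhang} locates the roots of
$\lambda^T+P_1\lambda^{T-1}+\dots+P_T$ inside the unit circle, without a
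margin. The Enestr\"om--Kakeya bound $\max_n\overline P_n$ on their
moduli gives no margin either, since $\overline P_1=1$. For the same
reason, the hypothesis $f_1>0$ of~\cite[Theorem~3.2]{baxendale}
and~\cite[Theorem~2.8]{bednorz} fails.

Intervals that are new better than used are among those studied
in~\cite{berenhaut}. However, that property alone gives no bound in
terms of $\mu$ and $V$. For instance, $P_n=2^{-\lfloor n/2\rfloor}$
satisfies~\eqref{eq:nbu} and has $V>0$, but all intervals are even. It
is~\eqref{eq:hazard} that excludes such laws.

\subsection{The Role of the Assumptions: Examples}

\subsubsection{The predictive coefficients need not be monotone}
Let $d=2$, $A(v_1,v_2)^\top=(0,v_1)^\top$, and $G=(1,0)^\top$. Let $w_k$
be uniform on $[-1,1]$, $K=\{v:|v_1|+|v_2|\le1\}$, and $T=\infty$. Then
$q_1=1$, $q_2=1/2$, and $q_3=\int_0^1(1-t)^2\mathrm dt=1/3$. Hence
$(\overline P_2,\overline P_3,\overline P_4)=(1,1/2,2/3)$,
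so~\eqref{eq:hazard} cannot be deduced from a monotone hazard rate.

\subsubsection{Convexity cannot be dropped}
For the same plant, take $T=3$ and the symmetric set
$K=\{v:v_2\ne0\text{ or }|v_1|<1/2\}$. Then $\tau$ equals $2$ or $4$,
each with probability $1/2$, and the stationary ACR does not exist.

\subsubsection{Log-concavity cannot be dropped}
Let $d=1$, $A=G=1$, $K=(-5/2,5/2)$, and $T=\infty$, and let $w_k=\pm1$
with equal probabilities. The walk first leaves $K$ at an odd time. Thus
$\tau$ is random and even, with finite mean, and again the stationary
ACR does not exist.

\subsubsection{Part 3) needs a restriction on $V$}
Let $A=0$, $T=\infty$, and $h=P(Gw_0\notin K)\in(0,1)$. Then
$\E(\delta_k)=h(1-\E(\delta_{k-1}))$, so the pointwise error decays as
$h^k$. Since $\Theta\ge\mu=1+1/h$, inequality~\eqref{eq:lower} fails for
small $h$. Parts 1) and 2) still apply.

\section{Conclusion}\label{sec:concl}

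For a linear NET-SCS with symmetric log-concave noise, a symmetric
convex no-transmission set, and a non-deterministic interval, the ACR
settles in total variation in a time of exact order $\mu^3/V$. The
constants do not depend on the dimension, the dynamics, or the time-out.
They have not been optimized, and finding their best values remains
open.

\section*{Appendix}

\subsection{Even Log-Concave Functions}

Pr\'ekopa's theorem~\cite{prekopa} states that integrating a log-concave
function over some of its variables gives a log-concave function of the
others. We use it in the following form.

\begin{lemma}\label{le:prekopa}
Let $g:\R^a\times\R^b\to[0,1]$ be Borel, even, and log-concave. Let
$Z\in\R^b$ have an even log-concave density, where $b=0$ is allowed.
Then $h(x)=\E(g(x,Z))$ is even and log-concave, and $h(x)\le h(0)$ for
all $x$.
\end{lemma}
\begin{proof}
Apply Pr\'ekopa's theorem to the product of $g$ and the density.
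Replacing $Z$ by $-Z$ shows that $h$ is even. Finally,
$h(0)^2\ge h(x)h(-x)=h(x)^2$.
\end{proof}

We also use that $(g-t)_+$ is log-concave if $g$ is log-concave and
$t\ge0$. For $t>0$, this holds because $x\mapsto\log(\ee^x-t)$ is
increasing and concave on $(\log t,\infty)$.

\subsection{Proof of Proposition~\ref{pp:index}}

For $a,b\in\N$, Lemma~\ref{le:prekopa} shows that
$P(A^ix+z_i\in K,\ 1\le i\le b)\le q_b$ for every $x\in\R^d$. The Markov
property at time $a$ then gives $q_{a+b}\le q_aq_b$. If $n,l\ge1$ and
$n+l\le T$, it follows that
\[
P_{n+l}=q_{n+l-1}\le q_{n+l-2}\le q_{n-1}q_{l-1}=P_nP_l.
\]
The other cases of~\eqref{eq:nbu} are trivial.

For~\eqref{eq:hazard}, we reveal the noise one step at a time. For
$0\le j\le n$, define
\[
g_{n,j}(w_0,\dots,w_{j-1})=P(z_1,\dots,z_n\in K\mid w_0,\dots,w_{j-1})
\]
at every point, by integrating out $w_j,\dots,w_{n-1}$. The event is a
symmetric convex set in the noise variables, so $g_{n,j}$ is even and
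log-concave by Lemma~\ref{le:prekopa}. Fix $n\ge1$, and set
\[
t=q_n,\qquad H_j=\E\bigl((g_{n,j}-t)_+\bigr).
\]
Since $g_{n,0}=q_n$ and $g_{n,n}$ is an indicator,
\begin{equation}\label{eq:ends}
H_0=0,\qquad H_n=q_n(1-q_n).
\end{equation}
For $1\le j\le n$, we bound $\E((g_{n+1,j}-t)_+)$ from both sides.

First, $g_{n,j}-g_{n+1,j}$ is nonnegative and has mean $q_n-q_{n+1}$.
The map $x\mapsto(x-t)_+$ is $1$-Lipschitz, so
\begin{equation}\label{eq:last}
\E\bigl((g_{n+1,j}-t)_+\bigr)\ge H_j-(q_n-q_{n+1}).
\end{equation}

Second, if $w_0=0$, then $z_1=0\in K$ and the error starts afresh one
step later. Therefore
\[
g_{n+1,j}(0,w_1,\dots,w_{j-1})=g_{n,j-1}(w_1,\dots,w_{j-1}).
\]
The function $(g_{n+1,j}-t)_+$ is even and log-concave. By
Lemma~\ref{le:prekopa}, its average over $w_1,\dots,w_{j-1}$ is largest
at $w_0=0$, where it equals $H_{j-1}$. Averaging over $w_0$ gives
\begin{equation}\label{eq:first}
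\E\bigl((g_{n+1,j}-t)_+\bigr)\le H_{j-1}.
\end{equation}

By~\eqref{eq:last} and~\eqref{eq:first}, $H_j-H_{j-1}\le q_n-q_{n+1}$.
Summing over $j$ and using~\eqref{eq:ends}, we obtain
\[
q_n(1-q_n)\le n(q_n-q_{n+1}),\quad n\ge1.
\]
For $2\le n\le T$, \eqref{eq:Pq} gives $P_n=q_{n-1}$ and
$P_{n+1}\le q_n$, so~\eqref{eq:hazard} follows. For $n>T$, both sides
of~\eqref{eq:hazard} vanish.

\subsection{Proof of Proposition~\ref{pp:overlap}}

Put $c_n=F_nP_{n+D}=P(\tau'\le n<\tau-D)$ and $\beta=\sum_{n\ge0}c_n$.
Then $\beta=\E((\xi-D)_+)=\E(y)/2$, because $\xi$ is symmetric. Note
that $c_0=c_1=0$. Apply~\eqref{eq:hazard} at $n$ and at $n+D$, and use
$P_n\ge P_{n+D}$ and $F_{n+D}\ge F_n$. This gives
\begin{equation}\label{eq:minf}
\min(f_{n+1},f_{n+1+D})\ge\frac{c_n}{n+D},\quad n\in\N.
\end{equation}
Next, conditioning on $\tau\le n$ cannot increase the mean of $\tau$, so
\[
nF_n=\E\bigl(\tau\one(\tau\le n)\bigr)+\E\bigl((n-\tau)_+\bigr)
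\le\mu F_n+\sum_{j<n}F_j.
\]
Multiply by $P_{n+D}$, sum over $n$, and use~\eqref{eq:res}:
\[
\sum_nnc_n\le\mu\beta+\sum_jF_j\sum_{n>j}P_{n+D}\le2\mu\beta.
\]
The Cauchy--Schwarz inequality and~\eqref{eq:minf} now give
\[
\beta^2\le\sum_n\frac{c_n}{n+D}\sum_n(n+D)c_n
\le\alpha(D)(2\mu+D)\beta,
\]
which proves~\eqref{eq:ov1}.

Apply~\eqref{eq:mom} conditionally on $\tau'$, with $a=\tau'+D$ and
$j=1$. By the symmetry of $\xi$, this gives $\E(y^2)\le2\mu\E(y)$. Since
$\xi^2=\min(|\xi|,D)^2+2Dy+y^2$ and $\E(\xi^2)=2V$, we
obtain~\eqref{eq:ov2}.

\subsection{Proof of Theorem~\ref{th:main}: Upper Bounds}

We couple two copies of the age chain with arbitrary initial ages. The
construction combines the classical independent coupling with that of
Mineka~\cite{mineka,lindvall}. Proposition~\ref{pp:overlap} ensures that
one of the two always makes progress.

\textit{Step 1: The coupling.}
From age $n$, the time to the next transmission has mean
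$\sum_{l\ge0}P_{n+l}/P_n\le\mu$. Draw these times for the two copies,
and then append further intervals in rounds. After $j$ rounds, let $M_j$
be the larger of the two latest transmission instants, and let $D_j\ge0$
be their distance. Thus $\E(M_0)\le2\mu$. Let $J=\inf\{j:D_j=0\}$. If
$D_j=D>0$, the next round is one of the following.
\begin{enumerate}
\item[(a)] If $D>2\mu$, append independent intervals to the lagging copy
until it reaches or passes $M_j$.
\item[(b)] If $D\le2\mu$ and $112\mu^2\alpha(D)\le V$, append
independent intervals $\tau$ and $\tau'$ to the leading and the lagging
copy, respectively.
\item[(c)] If $D\le2\mu$ and $112\mu^2\alpha(D)>V$, append a dependent
pair instead. Put $b_n=\min(f_n,f_{n+D})$, with $b_n=0$ for $n\le0$. The
pair $(\tau,\tau')$ equals $(n,n+D)$ and $(n+D,n)$ with probability
$b_n/2$ each, and $(n,n)$ with probability $f_n-(b_n+b_{n-D})/2\ge0$.
\end{enumerate}
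After round $J$, append the same fresh intervals to both copies. Given
all earlier draws, each new interval of either copy has the law of
$\tau$, and the decision to append it depends only on those draws. Hence
each copy has the law of the age chain. The two ages agree at all times
$k\ge M_J$.

\textit{Step 2: A Lyapunov function.}
Let $\phi(x)=8\mu x-x^2$ for $0\le x\le4\mu$, and $\phi(x)=16\mu^2$ for
$x>4\mu$. This function is concave, nondecreasing, and $8\mu$-Lipschitz.
Put
\[
W(x)=\phi(x)+224\mu^2\,\one(x>0)\in[0,240\mu^2].
\]
Write $D'=D_{j+1}$. We claim that, conditionally on the first $j$ rounds
and on $D_j=D>0$,
\begin{equation}\label{eq:drift}
\E(W(D'))\le W(D)-V.
\end{equation}

In case (a), condition further on the last transmission of the lagging
copy strictly before $M_j$, say at $M_j-l$. Then $D'$ has the law of
$\tau-l$ given $\tau\ge l$. So $P(D'\ge i)=P_{l-1+i}/P_{l-1}\le P_i$,
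and $\E(D')\le\mu$. By Jensen's inequality,
$\E(\phi(D'))\le\phi(\mu)=7\mu^2$, whereas
$\phi(D)\ge\phi(2\mu)=12\mu^2$. As $V\le\mu^2$, \eqref{eq:drift}
follows.

In case (b), $D'=|D+\xi|$. Let $\bar\xi$ be $\xi$ clipped to $[-D,D]$.
Then $\E(\bar\xi)=0$, $D+\bar\xi\in[0,4\mu]$, and
$|D'-(D+\bar\xi)|\le y$. Using~\eqref{eq:ov2}, then~\eqref{eq:ov1} and
$D\le2\mu$, we get
\begin{align*}
\E(\phi(D'))&\le\phi(D)-\E(\bar\xi^2)+8\mu\E(y)\\
&\le\phi(D)-2V+(10\mu+2D)\E(y)\\
&\le\phi(D)-2V+112\mu^2\alpha(D)\le\phi(D)-V.
\end{align*}

In case (c), $D'$ equals $0$ and $2D$ with probability $\alpha(D)/2$
each, and $D$ otherwise. Concavity gives $\E(\phi(D'))\le\phi(D)$. The
indicator term of $W$ drops on average by $112\mu^2\alpha(D)>V$. This
proves~\eqref{eq:drift}.

\textit{Step 3: The coupling time.}
Summing~\eqref{eq:drift} gives $V\E(\min(J,n))\le240\mu^2$ for every
$n$. Hence $\E(J)\le240\mu^2/V$. The increment $M_{j+1}-M_j$ equals $D'$
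in case (a), and is at most $\tau+\tau'$ otherwise. Its conditional mean
is thus at most $2\mu$, and
\[
\E(M_J)\le2\mu+2\mu\E(J)\le482\,\Theta.
\]
Let $\bar\Delta_k$ be the supremum, over pairs of initial ages, of the
total variation distance between the two laws at time $k$. The coupling
and Markov's inequality give
\begin{equation}\label{eq:markov}
\Delta_k\le\bar\Delta_k\le482\,\Theta/(k+1).
\end{equation}
Taking $k=\lfloor1928\,\Theta\rfloor$ proves the upper bound
in~\eqref{eq:settle}.

The standard inequality $\bar\Delta_{k+l}\le\bar\Delta_k\bar\Delta_l$
holds for every Markov chain on a countable set; the proof
in~\cite[Sec.~4.4]{levin} applies unchanged. For
$k_0=\lfloor1311\,\Theta\rfloor$, \eqref{eq:markov} gives
$\bar\Delta_{k_0}\le482/1311<1/\ee$. Hence
$\Delta_k\le\ee^{-\lfloor k/k_0\rfloor}$, which
implies~\eqref{eq:upper} and proves part 1).

\subsection{Proof of Theorem~\ref{th:main}: Lower Bounds}

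\textit{Step 1: The settling time.}
We follow the phase of the next transmission with a complex test
function, in the spirit of Wilson's method~\cite{wilson}. Let
$0=S_0<S_1<\cdots$ be the transmission instants. Put
$N=\min\{j:S_j>k\}$, $R=S_N-k$, and $\theta=2\pi/\mu$. The stopping time
$N$ is bounded, and $\E(R)\le\mu$ by~\eqref{eq:res}. Wald's identities
give $\mu\E(N)\le k+\mu$ and $\E((S_N-N\mu)^2)=V\E(N)$. Since
$\theta N\mu$ is a multiple of $2\pi$,
\begin{equation}\label{eq:phase}
|\E(\ee^{\ii\theta R})|\ge\E\bigl(\cos\theta(S_N-N\mu)\bigr)
\ge1-\frac{2\pi^2(k+\mu)}{\Theta}.
\end{equation}

Given $a_k=n$, the variable $R$ equals $r\ge1$ with probability
$f_{n+r}/P_n$. This kernel maps the stationary age law to the law
$P(R_\infty=r)=P_{r-1}/\mu$. So the laws of $R$ and $R_\infty$ are
within $\Delta_k$ in total variation. Moreover,
\begin{equation}\label{eq:phase2}
|\E(\ee^{\ii\theta R_\infty})|
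=\frac{|1-\E(\ee^{\ii\theta(\tau-\mu)})|}{2\mu\sin(\pi/\mu)}
\le\frac{\theta^2V/2}{4}=\frac{\pi^2\mu}{2\Theta},
\end{equation}
where we used $\mu\ge2$. Subtracting~\eqref{eq:phase2}
from~\eqref{eq:phase} yields
\begin{equation}\label{eq:tvlow}
2\Delta_k\ge1-\pi^2(2k+5\mu/2)/\Theta.
\end{equation}

We have $k_*\ge1$, because $\Delta_0=1-1/\mu\ge1/2$. For $k\ge1$, the
age $a_k$ lies in $\{0,\dots,k\}\setminus\{k-1\}$, since $\delta_1=0$.
This set has stationary mass at most $k/\mu$. Thus $\Delta_k\ge1-k/\mu$,
and so $\mu\le4k_*/3$. Taking $k=k_*$ in~\eqref{eq:tvlow} gives
$1/2\le16\pi^2k_*/(3\Theta)$. Hence
$k_*\ge3\Theta/(32\pi^2)\ge\Theta/106$, which completes part 2).

\textit{Step 2: The pointwise exponent.}
Put $Y=\tau/\mu-1$ and $\varepsilon=\E(Y^2)=V/\mu^2\le1/300$.
Iterating~\eqref{eq:mom} with $a=\mu$ bounds the moments of $Y_+$, and
$Y\ge-1$ bounds those of $(-Y)_+$. Together they give
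$\E(|Y|^{j+2})\le\varepsilon(j+2)!/2$ for $j\in\N$. Hence
\begin{equation}\label{eq:exp}
\E(Y^2\ee^{r|Y|})\le\varepsilon(1-r)^{-3},\quad0\le r<1.
\end{equation}
In particular, $\Phi(\lambda)=\E(\lambda^\tau)$ is holomorphic for
$|\lambda|<\ee^{1/\mu}$.

For $|\zeta|<1$, put $\omega=2\pi\ii+\zeta$. As $\E(Y)=0$,
\begin{equation}\label{eq:rouche}
\ee^{-\zeta}\bigl(\Phi(\ee^{\omega/\mu})-1\bigr)
=(1-\ee^{-\zeta})+\E(\ee^{\omega Y}-1-\omega Y).
\end{equation}
Let $|\zeta|=r=30\varepsilon\le0.1$. By~\eqref{eq:exp} and
$|\ee^x-1-x|\le\frac12|x|^2\ee^{|\mathrm{Re}\,x|}$, the last term
of~\eqref{eq:rouche} has modulus at most
\[
\frac{(2\pi+0.1)^2}{2(0.9)^3}\,\varepsilon<28\varepsilon.
\]
On the other hand,
$|1-\ee^{-\zeta}|\ge r-(\ee^r-1-r)\ge0.94r>28\varepsilon$. By Rouch\'e's
theorem, \eqref{eq:rouche} vanishes at some $\zeta_0$ with
$|\zeta_0|<r$. The point $\lambda_0=\ee^{(2\pi\ii+\zeta_0)/\mu}$
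satisfies $\Phi(\lambda_0)=1$ and $|\lambda_0|\le\ee^{30/\Theta}$. Also
$\lambda_0\ne1$, because $(2\pi+\mathrm{Im}\,\zeta_0)/\mu\in(0,2\pi)$.

Let $U(\lambda)=\sum_{k\ge0}(\E(\delta_k)-1/\mu)\lambda^k$. For
$|\lambda|<1$, the renewal identity
$\sum_k\E(\delta_k)\lambda^k=1/(1-\Phi(\lambda))$ gives
\[
(1-\Phi(\lambda))\bigl((1-\lambda)U(\lambda)+1/\mu\bigr)=1-\lambda.
\]
If the radius of convergence of $U$ exceeded $|\lambda_0|$, this
identity would extend to $\lambda_0$ and force $\lambda_0=1$. So the
radius is at most $\ee^{30/\Theta}$, which is~\eqref{eq:lower}.

\subsection{Proof of Corollary~\ref{co:large}}

By~\eqref{eq:settle}, it suffices to estimate $\Theta$. Below, $\eta$ is
large, and $c$ and $C$ are positive constants independent of $\eta$.
From $2V=\E((\tau-\tau')^2)$, we have
\begin{equation}\label{eq:Vlow}
V\ge(l+1)^2F_nP_{n+l},\quad n,l\in\N.
\end{equation}

\textit{Case 1).}
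Here $\tau=T+1$ except on an event of probability
$F_T=P(\max_{i<T}|z_i|\ge\eta)$. The variances of the $z_i$ are
nondecreasing, and that of $z_{T-1}$ is $s^2$. A union bound and the
Gaussian tail estimate give
\[
F_T\asymp P(|z_{T-1}|\ge\eta)\asymp\eta^{-1}\ee^{-\eta^2/(2s^2)}.
\]
Thus $\mu\to T+1$. Since $F_T(1-F_T)\le V\le T^2F_T$, we obtain
$\Theta\asymp1/F_T$.

\textit{Case 2).}
The process $A^iz_i$ is a Gaussian random walk with the same modulus as
$z_i$. Let $n=\lfloor\eta^2/(4\sigma^2)\rfloor$. Then
$F_{n+1}\ge P(|z_n|\ge\eta)\ge c$, and Kolmogorov's maximal inequality
gives $P_{2n+1}\ge1/2$. With~\eqref{eq:nbu}, these imply
$n\le\mu\le(n+1)/c$. By~\eqref{eq:Vlow}, $V\ge cn^2/2$. Hence
$n\le\mu\le\Theta\le Cn$.

\textit{Case 3).}
Let $\rho>1$ be the spectral radius, and put $s_n^2=\E(\|z_n\|^2)$. The
Jordan form gives
$s_n^2\asymp\sum_{i<n}\|A^i\|^2\asymp n^{2b}\rho^{2n}$ for $n\ge1$, with
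some $b\in\N$. Therefore $s_n\le C\rho^{n-n'}s_{n'}$ for $n\le n'$, and
$s_{n+1}\le Cs_n$ for $n\ge1$. Let $n_0=\min\{n:s_n\ge\eta\}$. Then
$s_{n_0}\asymp\eta$ and $n_0\asymp\log\eta$.

Some coordinate of $z_n$ is Gaussian with variance at least $s_n^2/d$.
Bounding its density gives, for $n\ge n_0$,
\[
P_{n+1}\le P(\|z_n\|<\eta)\le C\eta/s_n\le C\rho^{n_0-n}.
\]
For $n\le n_0$, Markov's inequality gives
\[
\textstyle F_{n+1}\le\sum_{i\le n}s_i^2/\eta^2\le C\rho^{2(n-n_0)}.
\]
Hence $\E((\tau-n_0)^2)\le C$, so $\mu\asymp\log\eta$ and $V\le C$.

Finally, fix $l$ independent of $\eta$ such that $F_{n_0-l+1}\le1/2$.
Since $s_{n_0-l}\ge c\eta$, the Gaussian coordinate above gives
$F_{n_0-l+1}\ge P(\|z_{n_0-l}\|\ge\eta)\ge c$. By~\eqref{eq:Vlow},
$V\ge c/2$. Thus $\Theta\asymp(\log\eta)^3$.

\begin{thebibliography}{99}

\bibitem{astrom}
K.~J. \AA str\"om and B.~M. Bernhardsson, ``Comparison of Riemann and
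Lebesgue sampling for first order stochastic systems,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2002.

\bibitem{heemels}
W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction
to event-triggered and self-triggered control,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2012.

\bibitem{wu}
J.~Wu, Q.-S. Jia, K.~H. Johansson, and L.~Shi, ``Event-based sensor data
scheduling: Trade-off between communication rate and estimation
quality,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{ebner}
S.~Ebner and S.~Trimpe, ``Communication rate analysis for event-based
state estimation,'' in \emph{Proc. Int. Workshop on Discrete Event
Systems}, 2016.

\bibitem{demirel}
B.~Demirel, A.~S. Leong, V.~Gupta, and D.~E. Quevedo, ``Tradeoffs in
stochastic event-triggered control,'' \emph{IEEE Trans. Autom. Control},
vol.~64, 2019.

\bibitem{zhang}
Z.~Zhang, Q.~Liu, M.~H. Mamduhi, and S.~Hirche, ``Average communication
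rate for networked event-triggered stochastic control systems,''
arXiv:2301.05445, 2023.

\bibitem{efp}
P.~Erd\H{o}s, W.~Feller, and H.~Pollard, ``A property of power series
with positive coefficients,'' \emph{Bull. Amer. Math. Soc.}, vol.~55,
1949.

\bibitem{baxendale}
P.~H. Baxendale, ``Renewal theory and computable convergence rates for
geometrically ergodic Markov chains,'' \emph{Ann. Appl. Probab.},
vol.~15, 2005.

\bibitem{bednorz}
W.~Bednorz, ``The Kendall's theorem and its application to the geometric
ergodicity of Markov chains,'' arXiv:1301.1481, 2013.

\bibitem{berenhaut}
K.~S. Berenhaut and R.~Lund, ``Geometric renewal convergence rates from
hazard rates,'' \emph{J. Appl. Probab.}, vol.~38, 2001.

\bibitem{wilmer}
E.~L. Wilmer, ``A local limit theorem for a family of non-reversible
Markov chains,'' arXiv:math/0205189, 2002.

\bibitem{anderson}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a
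symmetric convex set and some probability inequalities,''
\emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.

\bibitem{prekopa}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,''
\emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{moore}
E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable
relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.

\bibitem{mineka}
J.~Mineka, ``A criterion for tail events for sums of independent random
variables,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete},
vol.~25, 1973.

\bibitem{lindvall}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{levin}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed.
American Mathematical Society, 2017.

\bibitem{wilson}
D.~B. Wilson, ``Mixing time of the Rudvalis shuffle,''
\emph{Electron. Commun. Probab.}, vol.~8, 2003.

\end{thebibliography}
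\end{document}
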